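# Agnostic Meta-learning with Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many training tasks are needed to compete with the best member of an arbitrary finite class of linear bandit algorithms, under an arbitrary task distribution and Gaussian noise. The answer depends on the dimension $d$ and on the ratio $k$ between the lengths of training and test tasks. Under a leverage condition on the decision sets, we determine the logarithm of the number of tasks up to a factor $\log^2 d$, for all $1\le k\le d$ and all small accuracies $\epsilon$. In high dimension the exponent is exact: the number of tasks is $\epsilon^{-2\max\{1,d/k\}+o(1)}$. The upper bounds hold for infinite decision sets and do not grow with the horizon. The lower bounds hold for adaptive meta-learners that may output any algorithm. Biased regularized OFUL is already a hard class. For $k=1$, a suitable bias can have regret $O(d^{5/2}+e^{-cd}\sqrt T)$, while every meta-learner trained on $e^{cd}$ tasks suffers $\Omega(d\sqrt T)$, the rate of learning in isolation.

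## 1 Introduction

In a stochastic linear bandit, an agent repeatedly picks a feature vector and observes a noisy linear reward. Learning one task from scratch costs regret of order $d\sqrt T$, up to logarithms (Abbasi-Yadkori et al., 2011). When many tasks come from one distribution, completed tasks should help to choose a better algorithm for the next one.

Cella, Lazaric and Pontil (2020) formulated this as the selection of an algorithm with small *transfer regret*, that is, expected regret on a fresh task. Their candidates are versions of OFUL regularized towards a bias vector. They estimate the mean task, which minimizes an upper bound on the transfer regret, and ask for better estimators and for a way to learn the regularization.

The selection problem itself was left open. Can one compete with the *actual* transfer regret of the best candidate? In supervised learning, one dataset serves to run every candidate, so $O(\epsilon^{-2}\log|\Pi|)$ tasks suffice for a finite class $\Pi$ (see Baxter, 2000, and Denevi et al., 2018, for biased ridge regression). Bandit algorithms collect their own data, and this argument breaks down. We determine what replaces it.

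**Previous Work.** Most guarantees for bandit meta-learning assume a Gaussian prior (Kveton et al., 2021; Basu et al., 2021; Peleg et al., 2022), assume a shared subspace (Yang et al., 2022; Duong et al., 2026), or optimize a regret bound (Khodak et al., 2023). Boutilier et al. (2020) optimize the true objective by simulating sampled tasks.

The closest work is that of Sharma and Suggala (2025). They tune bandit algorithms under arbitrary task distributions, and show that with $K$ arms, training tasks of length $KT$ suffice. They ask how data should be collected to minimize this length. The same factor $K$ limits replay evaluation (Li et al., 2011; Nicol et al., 2014). With short training tasks, the generic options are to try each candidate separately, or to use importance sampling at cost $K^T$ (Kearns et al., 1999). Sekhari et al. (2021) obtain a cost exponential in the rank for agnostic policy search in low-rank MDPs with finitely many actions.

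Our estimators use the imaginary noise of Stefanski (1989), simulation and extrapolation (Cook and Stefanski, 1994), and Carleman's formulas (Aizenberg, 1993). Complex analysis gives similar changes of exponent in non-interactive problems such as species estimation (Polyanskiy and Wu, 2019). Our new ingredient is a dimension-free bound on the analytic continuation of the value of an *adaptive* algorithm.

**Contributions.** Section 3 characterizes the number of tasks needed for selection. Sections 4 and 5 give the two estimators behind the upper bound. Section 5 also treats arbitrary decision sets revealed online, for which $\exp(\widetilde O(d/k))$ tasks suffice when $2\le k\le d$. Section 6 proves that competing with the best bias of OFUL requires $\exp(\Omega(d/k))$ tasks.

## 2 Learning Foundations

Throughout, $d\ge2$, and $c,C$ denote positive absolute constants. We omit routine measurability considerations.

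### 2.1 Linear Stochastic Bandits

A task consists of $w\in\mathbb R^d$ and a *schedule* of nonempty compact decision sets $\mathcal D_1,\dots,\mathcal D_T\subset\mathbb R^d$. In round $t$, an algorithm $A$ picks $x_t\in\mathcal D_t$ as a function of the decision sets, the earlier rewards and a random seed. It observes $y_t=x_t^\top w+\eta_t$, where the $\eta_t$ are independent $N(0,R^2)$ and $R$ is known. Its pseudo-regret is
$$\mathrm{Reg}(A)=\mathrm{OPT}(w)-\sum_t x_t^\top w,\qquad \mathrm{OPT}(w)=\sum_t\max_{x\in\mathcal D_t}x^\top w .$$

For example, BIAS-OFUL with bias $h$, regularization $\lambda$ and radii $\beta_t$ maximizes the index
$$x^\top h+x^\top(\lambda I+G)^{-1}S+\beta_t\|x\|_{(\lambda I+G)^{-1}},$$
where $G=\sum_{s<t}x_sx_s^\top$ and $S=\sum_{s<t}x_s(y_s-x_s^\top h)$.

### 2.2 Learning to Learn against a Class of Algorithms

An environment $\rho$ is any distribution over tasks. The schedule may be correlated with $w$. The transfer regret is $\mathcal R(A,\rho)=\mathbb E\,\mathrm{Reg}(A)$.

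A meta-learner interacts with $N$ independent training tasks, in which each $\mathcal D_t$ is offered $k\ge1$ times in a row. For a fixed decision set, this just means that training tasks have length $kT$. The case $k=1$ is the protocol of Cella et al. The meta-learner then outputs an algorithm $\widehat A$. Given a finite class $\Pi$, its goal is
$$\mathcal R(\widehat A,\rho)\le\min_{A\in\Pi}\mathcal R(A,\rho)+\epsilon B. \tag{1}$$
It is *proper* if $\widehat A\in\Pi$. The known number $B$ fixes the scale.

**Assumption 1** (Regret Scale). $B\ge Rd\sqrt T$, and $\mathbb E(\mathrm{Reg}(A)-B)_+\le\epsilon B/8$ for all $A\in\Pi$.

If mean rewards lie in $[-1,1]$, then $B=\max\{2T,Rd\sqrt T\}$ always works. If the candidates have a high-probability regret bound $\widetilde O(d\sqrt T)$, then $B$ can be taken of that order.

Let $\mathcal G=\sum_t\mathrm{conv}\{xx^\top:x\in\mathcal D_t\}$ be the set of fractional designs. We assume that the arms span $\mathbb R^d$, since otherwise we can work in their span. Let $W$ maximize $\log\det$ on $\mathcal G$. As in Kiefer and Wolfowitz (1960), first-order optimality gives
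$$\sum_t\max_{x\in\mathcal D_t}x^\top W^{-1}x=\max_{G\in\mathcal G}\mathrm{tr}(W^{-1}G)=d. \tag{2}$$
Fix a slack parameter $\gamma\in(0,1/25]$.

**Assumption 2** (Small Leverage). The schedule of a training task is announced at its start, and all its arms satisfy $x^\top W^{-1}x\le\gamma^3k/\log(2d)$.

By (2), the inequality holds if each distinct set occurs at least $d\log(2d)/(\gamma^3k)$ times. In particular, Assumption 2 holds whenever the decision set is fixed within each task and $kT\ge d\log(2d)/\gamma^3$. Section 5.3 removes the assumption.

## 3 The Task Complexity of Algorithm Selection

Write $r=\max\{1,d/k\}$ and $L=\log(1/\epsilon)$.

**Theorem 1** (Upper Bound). *Let $\epsilon,\delta\in(0,1/2)$. Under Assumptions 1 and 2, a proper meta-learner achieves (1) with probability at least $1-\delta$ whenever*
$$N\ge\min\Big\{(d/\gamma)^{Cd}\,\epsilon^{-2(1+25\gamma)},\ \ e^{Cr\log^2(er)/\gamma^4}\,\epsilon^{-2r(1+25\gamma)}\Big\}\log\frac{2|\Pi|}{\delta}.$$

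Neither term depends on $T$, on the number of arms, or on $\|w\|$.

**Theorem 2** (Lower Bound). *Let $k\ge1$, $\epsilon\le1/100$, and let $T$ be even. There are a noise level $R$, a class $\Pi$ with $\log|\Pi|\le C_*d\log(d/\epsilon)$, and finitely many environments with the following property. Every meta-learner, proper or not, that achieves (1) with $B=1$ and probability $2/3$ in each environment needs*
$$N\ge c\max\Big\{\epsilon^{-2},\ \Big(1+\frac4k\log\frac1{24\epsilon}\Big)^{(d-1)/2}\Big\}.$$
*Here $C_*$ is absolute, arms and parameters have norm at most one, and Assumption 1 holds. The environments share a known schedule of two sets, each occurring $T/2$ times.*

The proof is in Appendix D. Let $\mathcal N$ be the least number of tasks that suffices for success with probability $2/3$ under Assumptions 1 and 2, for all $T,R,B$ and all classes with $\log|\Pi|\le C_*d\log(d/\epsilon)$.

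**Corollary 1** (Task Complexity).

*(i) For $\gamma=1/25$, all $1\le k\le d$ and all $\epsilon$ below an absolute constant,*
$$c\big(L+d\min\{1,L/k\}\big)\le\log\mathcal N\le C\big(L+d\min\{1,L/k\}\log^2d\big).$$

*(ii) Let $\epsilon\to0$ with $d/k\to r_0\in(0,\infty)$, $k/L\to\infty$, $\log d=o(L)$ and $\gamma=L^{-1/5}$. Then*
$$\mathcal N=\epsilon^{-2\max\{1,r_0\}+o(1)}.$$

*Proof.* The schedule of Theorem 2 satisfies Assumption 2 for large $T$. For the lower bound in (i), use $\log(1+2u)\ge\min\{1,u\}$. For the upper bound, use the first term of Theorem 1 if $L\ge k$, and the second otherwise. For (ii), use the second term and $\log(1+u)\sim u$ as $u\to0$. ∎

Thus, in high dimension, the supervised rate $\epsilon^{-2}$ holds exactly when training tasks are at least $d$ times longer than test tasks. At half that length the rate is $\epsilon^{-4}$, and at a third it is $\epsilon^{-6}$.

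### 3.1 Reduction to a Single Task

For the upper bound we rescale so that $R=1$. For $G\in\mathcal G$ put
$$V_G=k\big((1-7\gamma)G+4\gamma W\big).$$

**Lemma 1** (Designs). *Under Assumption 2, for every $G\in\mathcal G$ a non-adaptive play of one training task yields independent vectors $\widehat w\sim N(w,V_G^{-1})$ and $\widetilde w\sim N(w,(\gamma W)^{-1})$.*

Fix a schedule, an algorithm $A$ and a payoff $f:\mathbb R^T\to[-1,1]$. Let $F(w)$ be the expectation of $f(y)$ when $A$ runs on $w$. With $\varphi$ the standard normal density,
$$F(w)=\mathbb E_{\rm seed}\int f(y)\prod_t\varphi(y_t-x_t^\top w)\,dy. \tag{3}$$
Here each $x_t$ is a function of the seed and of $y_1,\dots,y_{t-1}$.

An *$(\alpha,H)$-evaluator* first chooses $G$, possibly at random, without knowing $A$ or $f$. For every $A$ and $f$, it then computes from $\widehat w$ a statistic $\Psi$ such that
$$|\Psi|\le H,\qquad |\mathbb E\Psi-F(w)|\le\alpha\quad\text{for all }w.$$

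**Lemma 2** (Reduction). *Let $\alpha=c\gamma\epsilon^{1+\gamma}$. Under Assumptions 1 and 2, if every schedule has an $(\alpha,H)$-evaluator, then $2(H/\alpha)^2\log(2|\Pi|/\delta)$ tasks suffice for a proper meta-learner.*

Both lemmas are proved in Appendix A.

## 4 A High Variance Solution

The first evaluator splits $F$ into frequencies. It draws one frequency at random and plays the design best suited to that direction, in the sense of Elfving (1952).

**Proposition 1** (Random Frequencies). *Let $D=(2d/\gamma^2)^{d/2}$. For $k\ge2$ there is a $(0,D)$-evaluator. For $k=1$ and $\alpha\in(0,1)$, there is an $(\alpha,H)$-evaluator with $H/\alpha\le(D/\alpha)^{1/(1-10\gamma)}$.*

So one task of double length gives a bounded, exactly unbiased estimate of the payoff of every algorithm at once.

*Proof.* Choose coordinates in which $W=I$, and define
$$\|v\|_*^2=\max_{G\in\mathcal G}v^\top Gv,\qquad Q(\omega)=\sup_v\big(2\omega^\top v-\|v\|_*^2\big).$$
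By (2), $\|v\|^2\le\|v\|_*^2\le d\|v\|^2$, so $Q(\omega)\ge\|\omega\|^2/d$. The minimax theorem gives $G_\omega\in\mathcal G$ with $Q(\omega)=\sup_v(2\omega^\top v-v^\top G_\omega v)$.

Formula (3) defines an entire function on $\mathbb C^d$. Since $|\varphi(a+ib)|=\varphi(a)e^{b^2/2}$, we have $|F(w+iv)|\le e^{\|v\|_*^2/2}$. Define the entire functions
$$F_\omega(z)=(2\pi)^{-d}\int_{\mathbb R^d}F(u)\exp\Big(-i\omega^\top(u-z)-\tfrac\gamma2(u-z)^\top(u-z)\Big)du .$$
Shifting the contour by $iv_0$ gives
$$|F_\omega(w+iv)|\le(2\pi\gamma)^{-d/2}\exp\Big(\tfrac12\|v_0\|_*^2+\omega^\top(v_0-v)+\tfrac\gamma2\|v_0-v\|^2\Big).$$
Use $\|v_0-v\|^2\le2\|v_0\|_*^2+2\|v\|^2$ and minimize over $v_0$. This yields
$$|F_\omega(w+iv)|\le(2\pi\gamma)^{-d/2}\exp\Big(-\tfrac{1-2\gamma}2Q(\omega)-\omega^\top v+\gamma\|v\|^2\Big). \tag{4}$$
In particular Fourier inversion applies, and $F(w)=\int F_\omega(w)\,d\omega$.

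Given $\omega$, play $G_\omega$. Then $V=V_{G_\omega}\succeq\kappa G_\omega+4\gamma I$, where $\kappa=(1-7\gamma)k$. Put
$$\Psi_\omega=\mathbb E_\zeta F_\omega(\widehat w+i\zeta),\qquad\zeta\sim N(0,V^{-1}).$$
A Gaussian integral gives
$$\mathbb E e^{-\omega^\top\zeta+\gamma\|\zeta\|^2}=\det(I-2\gamma V^{-1})^{-1/2}e^{\omega^\top(V-2\gamma I)^{-1}\omega/2}\le2^{d/2}e^{Q(\omega)/(2\kappa)}.$$
Hence the expectation defining $\Psi_\omega$ converges absolutely, and
$$|\Psi_\omega|\le g(\omega):=(\pi\gamma)^{-d/2}\exp\Big(\tfrac12\big(\kappa^{-1}-1+2\gamma\big)Q(\omega)\Big).$$
The law of $\widehat w-w+i\zeta$ is invariant under multiplication by $e^{i\vartheta}$. The mean value property therefore gives $\mathbb E\Psi_\omega=F_\omega(w)$.

For a set $\Omega$, let $H=\int_\Omega g$. Draw $\omega\in\Omega$ with density $g/H$ and output $H\,\mathrm{Re}\,\Psi_\omega/g(\omega)$. This statistic is bounded by $H$, and its bias is at most $\int_{\Omega^c}|F_\omega(w)|\,d\omega$. Note also that $(\pi\gamma)^{-d/2}\int e^{-\gamma Q/2}\le D$.

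If $k\ge2$, then $\kappa^{-1}\le1-3\gamma$, and $\Omega=\mathbb R^d$ gives $H\le D$. If $k=1$, take $\Omega=\{Q\le2\Lambda\}$ with $e^{(1-3\gamma)\Lambda}=D/\alpha$. By (4) the bias is at most $\alpha$, and
$$H\le De^{(\kappa^{-1}-1+3\gamma)\Lambda}=\alpha e^{\Lambda/\kappa}\le\alpha(D/\alpha)^{1/(1-10\gamma)}.\qquad∎$$

## 5 A Biased Solution

The second evaluator always plays $G=W$. Simulating $A$ on $\widehat w$ gives rewards with too much variance. We remove the excess by extrapolating in the variance, which replaces the dependence on $d$ by a dependence on $d/k$.

### 5.1 Running an Algorithm with Complex Variance

Fix $\Sigma\succeq0$ such that
$$\sum_t\max_{x\in\mathcal D_t}x^\top\Sigma x\le1. \tag{5}$$
For a given seed and reward sequence $y$, let $X$ be the matrix with rows $x_t^\top$. The eigenvalues $g_j$ of $\Gamma=X\Sigma X^\top$ are nonnegative and sum to at most one. For $\mathrm{Re}\,s>-1$ define, using principal square roots,
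$$p_{w,s}(y)=\prod_j\big(2\pi(1+sg_j)\big)^{-1/2}\exp\Big(-\tfrac12(y-Xw)^\top(I+s\Gamma)^{-1}(y-Xw)\Big),$$
$$\Phi_w(s)=\mathbb E_{\rm seed}\int f(y)\,p_{w,s}(y)\,dy.$$
Then $\Phi_w(0)=F(w)$. Because $X$ depends on $y$, the function $p_{w,s}$ is in general not Gaussian.

**Lemma 3** (Complex Variance). *The function $\Phi_w$ is holomorphic on $\mathrm{Re}\,s>-1$, and*
$$|\Phi_w(a+ib)|\le\exp\Big(\frac{b^2}{2(1+a)\min\{1,1+a\}}\Big). \tag{6}$$
*If $\widehat w\sim N(w,\bar r\Sigma)$, then $\mathbb E\,\Phi_{\widehat w}(s)=\Phi_w(s+\bar r)$.*

*Proof.* Let $s$ be real. For fixed $X$, factor the density of $N(Xw,I+s\Gamma)$ into successive conditional densities. The $t$-th factor involves only the first $t$ rows of $X$, and these are determined by $y_1,\dots,y_{t-1}$. Integrating out $y_T,\dots,y_1$ in turn gives $\int p_{w,s}=1$.

Now let $s=a+ib$ and $s'=a+b^2/(1+a)$. For $g\in[0,1]$,
$$\mathrm{Re}\,\frac1{1+sg}=\frac1{1+ag+b^2g^2/(1+ag)}\ge\frac1{1+s'g}.$$
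Therefore
$$\frac{|p_{w,s}|}{p_{w,s'}}\le\prod_j\Big(\frac{1+s'g_j}{1+ag_j}\Big)^{1/2}\le\exp\Big(\sum_j\frac{b^2g_j}{2(1+a)(1+ag_j)}\Big).$$
Integrating proves (6). The same comparison, with the largest $s'$ over a compact set of values of $s$, gives an integrable dominating function. This proves holomorphy.

For fixed seed and $y$, the identity $\mathbb E\,p_{\widehat w,s}(y)=p_{w,s+\bar r}(y)$ is Gaussian convolution when $s$ is real. It extends to complex $s$ by analyticity. Fubini's theorem gives the last claim. ∎

### 5.2 Extrapolating to Zero Variance

If $\bar r<1$, then $\Phi_{\widehat w}(-\bar r)$ is unbiased for $F(w)$ and bounded by one. Otherwise, we can estimate $\Phi_w$ only on the half-plane $\mathrm{Re}\,s>\bar r-1$, and must continue it to the origin. The origin lies a fraction $1/\bar r$ of the way across the strip $-1<\mathrm{Re}\,s<\bar r-1$. This is the source of the exponent.

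**Proposition 2** (Extrapolation). *Assume (5), and let $\widehat w\sim N(w,\bar r\Sigma)$ with $\bar r\ge1$. For each $\alpha\in(0,1)$ there is a statistic $\Psi$, linear in $\Phi_{\widehat w}$, such that $|\mathbb E\Psi-F(w)|\le\alpha$ and*
$$|\Psi|/\alpha\le\alpha^{-(1+4\gamma)\bar r}\exp\big(2\bar r\log^2(e\bar r)/\gamma^4\big).$$

The proof is in Appendix B.

*Proof of Theorem 1.* The first term follows from Lemma 2 and Proposition 1. For the second, play $G=W$ and set $\bar r=r/(1-3\gamma)$ and $\Sigma=V_W^{-1}/\bar r$. Then (2) implies (5), and Proposition 2 applies. The exponents follow because both $(1+\gamma)/(1-10\gamma)$ and $(1+\gamma)(1+4\gamma)/(1-3\gamma)$ are at most $1+25\gamma$. ∎

### 5.3 Arbitrary Decision Sets

For bounded tasks and $k\ge2$, both assumptions can be dropped at the price of logarithmic factors in the exponent.

**Theorem 3** (Online Schedules). *Let $R=1$, $2\le k\le d$ and $\epsilon,\delta\in(0,1/2)$. Suppose that arms and parameters have norm at most one. The schedules are arbitrary and are revealed one set at a time. Then*
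$$N\ge\exp\Big(C\,\frac dk\log^3\frac{dT}{\epsilon}\Big)\log\frac{2|\Pi|}\delta$$
*tasks suffice for a proper meta-learner to achieve $\mathcal R(\widehat A,\rho)\le\min_{A\in\Pi}\mathcal R(A,\rho)+\epsilon$ with probability at least $1-\delta$.*

The proof is in Appendix C.

## 6 Learning the Bias of OFUL

The class in Theorem 2 is built for the lower bound. One might hope that the natural class of Cella et al. is easier. It is not.

**Theorem 4** (Hardness of the Best Bias). *Let $R=1$, $d\ge Ck$ and $T\ge Cd^4$. There are finitely many environments $\rho_u$ and biases $h_u$ with the following properties. The environments share a known schedule, and all arms, parameters and biases have norm at most one.*

*(i) For all $\lambda\ge Cd^6$ and radii $0\le\beta_t\le3\sqrt\lambda$, BIAS-OFUL with bias $h_u$ has transfer regret at most $Cd^{5/2}+Ce^{-cd/k}\sqrt T$ in $\rho_u$.*

*(ii) For every meta-learner using $N\le e^{cd/k}$ tasks, proper or not, some $u$ satisfies $\mathbb E\,\mathcal R(\widehat A,\rho_u)\ge c\,(d/k)\sqrt T$.*

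The proof is in Appendix E. The confidence radii of Cella et al., at level $1/T$, satisfy the condition in (i) once also $\lambda\ge1+2\log T$.

For $k=1$ and $T\le e^{cd}$, the best bias has regret $O(d^{5/2})$ however long the task is. Yet exponentially many training tasks cannot improve on the rate of independent task learning. This is consistent with guarantees stated for the mean task: the mean is zero here, and it is far from being the best bias.

Conversely, Theorems 1 and 3 apply to any finite grid of biases and regularization parameters, with any radius computed from the data. So the logarithm of the number of tasks needed to tune BIAS-OFUL is $\widetilde\Theta(d/k)$.

## 7 Conclusions and Future Work

Selecting a linear bandit algorithm is as easy as selecting a supervised one when training tasks are $d$ times longer than test tasks. With shorter tasks, the cost is exponential in $d/k$, even for biased regularization.

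Several questions remain open:

- Corollary 1(i) leaves a factor $\log^2d$.
- Theorem 3 does not cover $k=1$.
- The exact exponent is a worst case over noise levels. Theorem 2 uses small noise, whereas Theorem 4 uses unit noise.
- The upper bounds require Gaussian noise of known variance, have large constants, and do not charge for regret during training.

## References

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

L. Aizenberg. *Carleman's Formulas in Complex Analysis*. Kluwer, 1993.

B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

S. Basu, B. Kveton, M. Zaheer, C. Szepesvári. No regrets for learning the prior in bandits. arXiv:2107.06196, 2021.

J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

C. Boutilier et al. Differentiable meta-learning of bandit policies. NeurIPS, 2020.

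L. Cella, A. Lazaric, M. Pontil. Meta-learning with stochastic linear bandits. arXiv:2005.08531, 2020.

H. Chen, R. Cramer, S. Goldwasser, R. de Haan, V. Vaikuntanathan. Secure computation from random error correcting codes. EUROCRYPT, 2007.

J. Cook, L. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *JASA*, 1994.

G. Denevi, C. Ciliberto, D. Stamos, M. Pontil. Learning to learn around a common mean. NeurIPS, 2018.

T. Duong, Z. Wang, C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.

G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 1952.

M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS, 1999.

M. Khodak et al. Meta-learning adversarial bandit algorithms. arXiv:2307.02295, 2023.

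J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

B. Kveton et al. Meta-Thompson sampling. arXiv:2102.06129, 2021.

L. Li, W. Chu, J. Langford, X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. WSDM, 2011.

O. Nicol, J. Mary, P. Preux. Improving offline evaluation of contextual bandit algorithms via bootstrapping techniques. arXiv:1405.3536, 2014.

A. Peleg, N. Pearl, R. Meir. Metalearning linear bandits by prior update. AISTATS, 2022.

Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS, 2021.

D. Sharma, A. Suggala. Offline-to-online hyperparameter transfer for stochastic bandits. arXiv:2501.02926, 2025.

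M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.

L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

J. Yang, Q. Lei, J. Lee, S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.

# Supplemental Material

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $d\times d$ matrices have norm at most $a$, and their sum has mean $I$, then the sum has an eigenvalue below $1-\gamma$ with probability at most $de^{-\gamma^2/(2a)}$.

Write $\bar G=(1-6\gamma)G+6\gamma W=\sum_t\mathbb E_{x\sim\pi_t}xx^\top$, and draw $k$ arms independently from each $\pi_t$. Every arm satisfies $x^\top(k\bar G)^{-1}x\le\gamma^2/(6\log(2d))$. Hence some realization has design matrix
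$$V\succeq(1-\gamma)k\bar G\succeq V_G+\gamma W.$$
Play this realization. The least squares estimate is $w_0\sim N(w,V^{-1})$. For all vectors $u,v$,
$$(u+v)^\top V^{-1}(u+v)\le u^\top V_G^{-1}u+v^\top(\gamma W)^{-1}v.$$
So the covariance of $(w_0,w_0)$ is dominated by $\mathrm{diag}(V_G^{-1},(\gamma W)^{-1})$. Adding independent Gaussian noise whose covariance is the difference gives $(\widehat w,\widetilde w)$. ∎

*Proof of Lemma 2.* Consider a run of $A$ with fresh noise. Then
$$\mathrm{OPT}(\widetilde w)-\sum_ty_t=\mathrm{Reg}(A)+\mathcal E,\qquad \mathcal E=\mathrm{OPT}(\widetilde w)-\mathrm{OPT}(w)-\sum_t\eta_t.$$
The law of $\mathcal E$ does not depend on $A$. By (2) and Cauchy–Schwarz,
$$|\mathrm{OPT}(\widetilde w)-\mathrm{OPT}(w)|\le\sqrt{dT}\,\|\widetilde w-w\|_W.$$
Thus $\mathcal E$ has sub-Gaussian norm at most $Cd\sqrt{T/\gamma}\le CB/\sqrt\gamma$. With $B'=CB\epsilon^{-\gamma}/\gamma$, this gives $\mathbb E(|\mathcal E|-(B'-B))_+\le\epsilon B/8$.

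In each training task, let $f(y)$ be $(\mathrm{OPT}(\widetilde w)-\sum_ty_t)/B'$ clipped to $[-1,1]$. By Assumption 1,
$$\big|B'\,\mathbb EF(w)-\mathcal R(A,\rho)-\mathbb E\mathcal E\big|\le\epsilon B/4.$$
Given the task, $\widetilde w$ is independent of $\widehat w$ and of the evaluator's random choices. The evaluator therefore applies conditionally on $\widetilde w$.

Take $\alpha=\epsilon B/(8B')$, and average the statistics over the tasks. By Hoeffding's inequality, with probability $1-\delta$ the average for every $A\in\Pi$ is within $2\alpha$ of $\mathbb EF(w)$. Multiplied by $B'$, it is then within $\epsilon B/2$ of $\mathcal R(A,\rho)+\mathbb E\mathcal E$. The algorithm with the smallest average satisfies (1). ∎

## B Proof of Proposition 2

Set
$$p=1+\frac{\gamma}{\log(e\bar r)},\qquad K=\tan\frac\pi{2p},\qquad\theta=\frac{K^2}\gamma,\qquad z_0=1-\gamma,\qquad z_1=(1+\gamma)\bar r.$$
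Then $1\le K\le1/(p-1)$. Consider the triangle $\{|\arg z|\le\pi/(2p),\ \mathrm{Re}\,z\le z_1\}$, which contains $z_0$ in its interior. Define
$$m(z)=\exp\big(\Lambda(z^p-z_0^p)-\theta(z-z_0)\big),\qquad\Lambda z_0^p=\theta+\log(1/\alpha).$$
Since $m(z_0)=1$, Cauchy's formula on the boundary of the triangle gives
$$F(w)=\frac1{2\pi i}\oint\Phi_w(z-z_0)\frac{m(z)}{z-z_0}\,dz.$$
Our statistic is the integral over the vertical side only:
$$\Psi=\mathrm{Re}\,\frac1{2\pi i}\int_{z_1-iKz_1}^{z_1+iKz_1}\Phi_{\widehat w}(z-z_0-\bar r)\frac{m(z)}{z-z_0}\,dz.$$
By Lemma 3, its bias is at most the modulus of the contribution of the two slanted sides.

**Bias.** On these sides $z=x\pm iKx$ and $\mathrm{Re}\,z^p=0$, so $|m(z)|\le\alpha e^{-\theta x}$. Bound (6), with $1+a=x+\gamma$, gives $|\Phi_w(z-z_0)|\le e^{\theta x/2}$. Also $|z-z_0|\ge1/2$ and $|dz|\le\sqrt2K\,dx$. The bias is therefore at most $4\sqrt2K\alpha/(\pi\theta)\le\alpha$.

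**Range.** On the vertical side, apply (6) with $1+a=\gamma(\bar r+1)$ and $|b|\le Kz_1$. It bounds the factor $\Phi_{\widehat w}$ by $e^{K^2\bar r/\gamma^2}$.

The function $\cos(p\vartheta)/\cos^p\vartheta$ decreases on $[0,\pi/(2p)]$, since its logarithmic derivative is $p(\tan\vartheta-\tan p\vartheta)$. Hence $\mathrm{Re}\,z^p\le z_1^p$ on this side, and $|m(z)|\le\alpha e^{\Lambda z_1^p}$. As $z_1/z_0\le e\bar r$,
$$(z_1/z_0)^p\le\bar r\,\frac{1+\gamma}{1-\gamma}\,e^\gamma\le(1+4\gamma)\bar r.$$
The side has length at most $3K\bar r$, and its distance from $z_0$ is at least $\gamma\bar r$. Altogether,
$$\log\frac{|\Psi|}\alpha\le\log\frac K\gamma+\frac{K^2\bar r}{\gamma^2}+(1+4\gamma)\bar r\Big(\theta+\log\frac1\alpha\Big)\le\frac{2K^2\bar r}{\gamma^2}+(1+4\gamma)\bar r\log\frac1\alpha.$$
Finally, $K\le\log(e\bar r)/\gamma$. ∎

## C Proof of Theorem 3

Let $B'=9T/\epsilon$, and let $f(y)$ be $-\sum_ty_t/B'$ clipped to $[-1,1]$. Then $B'\,\mathbb EF(w)$ is within $\epsilon/8$ of $\mathcal R(A,\rho)-\mathbb E\,\mathrm{OPT}(w)$. Put $\alpha=\epsilon/(32B')$. It suffices to estimate $\mathbb EF(w)$ within $6\alpha$ for every $A\in\Pi$.

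**Greedy pulls.** Start from the matrix $\lambda I$, where $\lambda=\alpha^2/T$. In each round, repeat the following $k-1$ times: pull an arm of largest norm with respect to the inverse of the current matrix, and add $xx^\top$ to that matrix. Let $V$ be the final matrix and $a_t=\max_{x\in\mathcal D_t}x^\top V^{-1}x$.

Each pull in round $t$ increases the log-determinant by at least $\log(1+a_t)$. Hence
$$\sum_t\min\{1,a_t\}\le\bar r:=\frac{2d\log(1+kT/\lambda)}{k-1}.$$
Call round $t$ *exceptional* if $a_t>1$, and *ordinary* otherwise. This depends only on the schedule. There are at most $\bar r$ exceptional rounds, and the ordinary rounds satisfy (5) with $\Sigma=V^{-1}/\bar r$.

From these pulls and an independent $Z\sim N(0,I)$, form
$$\widehat w=V^{-1}\Big(\sum xy+\sqrt\lambda Z\Big)\sim N(w',V^{-1}),\qquad w'=w-\lambda V^{-1}w.$$
We have $\|w-w'\|_V^2\le\lambda$. By Pinsker's inequality, replacing $w$ by $w'$ in the ordinary rounds changes $F$ by at most $\sqrt{T\lambda}=\alpha$.

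**The remaining pull.** Let $J$ be the least integer with $2^{(1-J)/2}\le\alpha/\bar r$. In round $t$, choose a basis of maximal volume, within its span, from the set $\{(1,x)^{\otimes J}:x\in\mathcal D_t\}$. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). It provides arms $z_1,\dots,z_n$, with $n\le(d+1)^J$, and coefficients $c_i(x)\in[-1,1]$ such that
$$(x^\top w)^j=\sum_ic_i(x)(z_i^\top w)^j\qquad(x\in\mathcal D_t,\ 0\le j\le J).$$
Pull $z_I$ with $I$ uniform, and observe the reward $Y$. With $\mathrm{He}_j$ the Hermite polynomials, define the signed kernel
$$\widehat P_t(y|x)=n\,c_I(x)\,\varphi(y)\sum_{j\le J}\frac{\mathrm{He}_j(y)\mathrm{He}_j(Y)}{j!}.$$
For $Y\sim N(u,1)$ with $|u|\le1$,
$$\mathbb E\,\mathrm{He}_j(Y)=u^j,\qquad \frac{\mathbb E\,\mathrm{He}_j(Y)^2}{j!}=\sum_{i\le j}\binom ji\frac{u^{2i}}{i!}\le2^j.$$
So $P_t=\mathbb E\widehat P_t$ is the Hermite expansion of $\varphi(y-x^\top w)$ truncated at degree $J$. Write $\|P\|=\sup_x\int|P(y|x)|\,dy$. Cauchy–Schwarz and orthogonality give
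$$\|P_t-\varphi(y-x^\top w)\|\le\Big(\sum_{j>J}\frac1{j!}\Big)^{1/2}\le\frac\alpha{\bar r},\qquad\mathbb E\|\widehat P_t\|^2\le(d+1)^{2J}2^{J+1}.$$

**Combining the two.** Redefine $\Phi$ by using $p_{w,s}$ for the ordinary coordinates of $y$, multiplied by one signed kernel for each exceptional round. The backward integration in Lemma 3 now contributes at most the product of the kernel norms. Hence Lemma 3 and Proposition 2 remain valid, with their bounds multiplied by this product.

Let $\Psi$ be the statistic of Proposition 2, with $\gamma=1/25$, computed from $\widehat w$ and the kernels $\widehat P_t$. These objects are independent given the task, and $\Psi$ is linear in each kernel. Its expectation is thus unchanged if each $\widehat P_t$ is replaced by $P_t$. The product of the norms is then at most $(1+\alpha/\bar r)^{\bar r}\le2$.

The bias is at most $5\alpha$. Extrapolation costs $2\alpha$, replacing the $P_t$ one at a time by the true densities costs $2\alpha$, and replacing $w'$ by $w$ costs $\alpha$. The second moment bounds give
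$$\mathbb E\Psi^2/\alpha^2\le\exp\big(C\bar r\log^2(dT/\epsilon)\big).$$
Split the tasks into $C\log(2|\Pi|/\delta)$ groups and take the median of the group means. By the Chebyshev and Hoeffding inequalities, the stated $N$ gives deviation at most $\alpha$ for all $A\in\Pi$, with probability $1-\delta$. ∎

## D Proof of Theorem 2

We hide a periodic dependence along an unknown direction. Such functions also appear in computational lower bounds (Song et al., 2021); our argument is statistical.

Let $p=d-1$ and $\ell=T/2$. Define $\omega>0$ by $e^{-\omega^2/2}=24\epsilon$, and put $N_0=(1+2\omega^2/k)^{p/2}$. This is the second term in the theorem.

**Directions.** Let $u\sim N(0,I_p/p)$, and let $Q\succ0$ have eigenvalues $q_i$. Convexity of $q\mapsto\log(1+a/q)$ gives
$$\mathbb E\,e^{-\omega^2u^\top Q^{-1}u}=\prod_i\Big(1+\frac{2\omega^2}{pq_i}\Big)^{-1/2}\le\Big(1+\frac{2\omega^2}{\mathrm{tr}\,Q}\Big)^{-p/2}.$$
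Conditioning on $\|u\|\le1$ costs at most a factor two.

Draw $M=\lceil Cd^2N_0^2+\epsilon^{-2}\rceil$ points from the conditioned law. Centered ellipsoids have VC dimension at most $d^2$, so the expected uniform deviation of their empirical measures is $O(d/\sqrt M)$. Each function $e^{-\omega^2u^\top Q^{-1}u}$ is a mixture of indicators of such ellipsoids. Hence there is a set $U$ of $M$ nonzero points in the unit ball, distinct up to sign, such that
$$\frac1M\sum_{u\in U}e^{-\omega^2u^\top Q^{-1}u}\le2\Big(1+\frac{2\omega^2}{\mathrm{tr}\,Q}\Big)^{-p/2}+\frac1{N_0}\qquad\text{for all }Q\succ0. \tag{7}$$
Note that $\log M\le C_*d\log(d/\epsilon)$.

Let $\xi\sim N(0,\tau^2I_p)$ and $\psi_u=\cos(\omega u^\top\xi)$. As $\tau\to\infty$, the Gram matrix of the $\psi_u$ in $L^2$ tends to $I/2$. Fix $\tau$ so large that this matrix is at most $I$, and the right side of (7) is at most $4/N_0$ whenever $\mathrm{tr}\,Q\le k+p/\tau^2$.

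**Environments.** The first $\ell$ decision sets are the unit ball of $\mathbb R^p\times\{0\}$. The last $\ell$ are $\{\pm e_d\}$. The parameter is
$$w=(R\xi/\sqrt\ell,\ b/2),\qquad b\in\{\pm1\}.$$
Under $\rho_u$ we have $\mathbb E[b|\xi]=\psi_u/2$. Under the reference law $\rho_0$, the sign $b$ is uniform and independent of $\xi$.

We let $R\to0$ with everything else fixed. Replacing the first component of $w$ by zero when its norm exceeds $1/2$ ensures $\|w\|\le1$. For $N\le N_0$, this changes all laws by $o(1)$ in total variation, uniformly over meta-learners. We therefore compute with the untruncated laws.

**The class.** Algorithm $A_u$ pulls $(u,0)$ throughout the first phase. Dividing its total reward by $R\sqrt\ell$ gives $Y\sim N(u^\top\xi,1)$. It next plays $\widehat b\,e_d$, where $\widehat b$ is a random sign with mean $\cos(\omega Y)$. Afterwards it plays the arm indicated by the sign of that reward.

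Round $\ell+1$ costs $(1-b\widehat b)/2$. All other rounds together cost $o(1)$ in expectation. Thus Assumption 1 holds with $B=1$ for small $R$. Under $\rho_u$, algorithm $A_u$ has
$$\mathbb E[b\widehat b]=\tfrac12e^{-\omega^2/2}\,\mathbb E\psi_u^2\ge6\epsilon,$$
so $\mathcal R(A_u,\rho_u)\le\frac12-3\epsilon+o(1)$.

**No algorithm succeeds for many $u$.** Fix any algorithm, and let $\widehat b\,e_d$ be its arm in round $\ell+1$. The function $\chi(\xi)=\mathbb E[\widehat b|\xi]$ does not depend on $u$. The transfer regret in $\rho_u$ is at least $\frac12-\frac14\mathbb E[\chi\psi_u]$. For small $R$, success therefore requires $\mathbb E[\chi\psi_u]\ge4\epsilon$.

The Gram bound gives $\sum_u(\mathbb E[\chi\psi_u])^2\le1$. So the algorithm succeeds for at most $1/(16\epsilon^2)\le M/16$ values of $u$.

**Training reveals little about $u$.** Reveal $b$ after the first phase of each training task. The second phase then carries no further information. Let $\mathbb P_0$ and $\mathbb P_u$ be the laws of the whole training record, including the meta-learner's seed.

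Given the past, the first phase has the same law under both. Whatever adaptive rule is used, the posterior of $\xi$ after this phase is Gaussian. Its precision is $Q=\tau^{-2}I+\ell^{-1}\sum xx^\top$, and $\mathrm{tr}\,Q\le k+p/\tau^2$. So under $\mathbb P_u$, the conditional mean $\theta_u$ of $b$ satisfies
$$|\theta_u|\le\tfrac12e^{-\omega^2u^\top Q^{-1}u/2}.$$
Each task contributes $\mathbb E_0[-\frac12\log(1-\theta_u^2)]\le\mathbb E_0\theta_u^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_u)$. The law of $Q$ under $\mathbb P_0$ does not depend on $u$. By (7),
$$\frac1M\sum_u\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le\frac N{N_0}.$$
If $N\le N_0/8$, Pinsker's inequality bounds the average total variation by $1/4$. The average success probability is then at most $1/16+1/4+o(1)<2/3$.

**The term $\epsilon^{-2}$.** Keep the schedule, set $\xi=0$, and take the two environments with $\mathbb Eb=\pm4\epsilon$. Let the class consist of the two algorithms that guess $\widehat b=1$ or $\widehat b=-1$ and then proceed as above. For small $R$, success forces the output's $\mathbb E\widehat b$ to have the sign of $\mathbb Eb$. Testing this sign from $N$ independent copies of $b$ requires $N\ge c\epsilon^{-2}$.

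The theorem follows by choosing whichever construction gives the larger bound. ∎

## E Proof of Theorem 4

The bias will point to $m$ hidden coordinates whose signs encode the best arm of a long final phase. We use secret sharing by random linear codes (Chen et al., 2007).

### E.1 Construction

Let $J=C_0k$, let $m$ be the largest multiple of four with $3mJ\le d$, and put
$$q=m/4,\qquad\ell=C_1d^3,\qquad\Delta=56/\sqrt\ell,\qquad a=q/\sqrt T.$$
Here $C_0,C_1$ are large absolute integers. The hypotheses ensure that $m\ge cd/k$, that $m$ exceeds any given absolute constant, and that $T\ge2m\ell$.

Choose $E',E''\in\mathbb F_2^{m\times q}$. For $v=(v',v'')\in\mathbb F_2^{2q}$ define
$$s(v)=(-1)^{E'v'+E''v''}\in\{\pm1\}^m,\qquad b(v)=(-1)^{v'}\in\{\pm1\}^q.$$
We require two properties:

- (a) For distinct $v$, the words $s(v)$ differ in more than $m/32$ positions.
- (b) No nonempty set of at most $m/32$ rows of $E''$ sums to zero.

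There are at most $2^{0.21m}$ subsets of $[m]$ of size at most $m/32$. Uniformly random matrices therefore violate (a) with probability at most $2^{-0.29m}$, and (b) with probability at most $2^{-0.04m}$. So suitable matrices exist.

We work in $\mathbb R^{mJ}\times\mathbb R^{mJ}\times\mathbb R^q$, padded with zeros. The parameter is
$$w=\big(\Delta\sigma,\ -\Delta\sigma,\ b/(2\sqrt q)\big),\qquad\sigma\in\{\pm1\}^{m\times J},\quad b\in\{\pm1\}^q.$$
Under $\rho_0$, all signs are independent and uniform. For $u\in[J]^m$, the environment $\rho_u$ draws $v^*$ uniformly and sets $b=b(v^*)$ and $\sigma_{i,u_i}=s_i(v^*)$. The other signs remain independent and uniform.

The schedule starts with $m$ probing phases of length $\ell$. Phase $i$ offers the basis vectors $e_{i,1},\dots,e_{i,J}$ of the first factor. The remaining $T'\ge T/2$ rounds offer the arms
$$x(v)=a\big(\phi(v),\ \phi(v),\ b(v)/\sqrt q\big),\qquad\phi(v)_{ij}=s_i(v)/\sqrt{mJ}.$$
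These satisfy $\|x(v)\|^2=3a^2$ and $x(v)^\top w=a\,b(v)^\top b/(2q)$. Each wrong bit of $b(v)$ thus costs $1/\sqrt T$ per round.

The bias is $h_u=\frac\Delta2(\mathbf 1_u,-\mathbf 1_u,0)$, where $\mathbf 1_u=\sum_ie_{i,u_i}$. All norms are at most one, and $x(v)^\top h_u=0$ for every $v$.

### E.2 Proof of (i)

Assume $\lambda\ge\ell^2$. Let $Z_i$ be the total noise of probing phase $i$ divided by $\sqrt\ell$. By Gaussian concentration and maximal inequalities, the following hold with probability at least $1-Ce^{-m/2}$:

- $\|Z\|\le2\sqrt m$.
- Within each probing phase, all partial sums of the noise are at most $\ell$ in absolute value.
- Within the final phase, they are at most $q\sqrt T$ in absolute value.

We work on this event.

**Probing phases.** Suppose that only $e_{i,u_i}$ has been pulled so far in phase $i$. Its index exceeds that of every other available arm by at least
$$\frac\Delta2-\frac{2\ell}\lambda-\frac{3\ell}{2\lambda}>0.$$
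The subtracted terms bound the changes in its estimate and in its bonus. By induction, it is pulled throughout the phase. After probing, the statistics of the algorithm are
$$G_0=\ell\sum_ie_{i,u_i}e_{i,u_i}^\top,\qquad S_0=\sqrt\ell\sum_i\big(56s_i(v^*)-28+Z_i\big)e_{i,u_i}.$$
Let $v\ne v^*$, and let $n>m/32$ be the Hamming distance between $s(v)$ and $s(v^*)$. Then
$$(x(v^*)-x(v))^\top S_0\ge\frac{2a\sqrt\ell}{\sqrt{mJ}}\big(28n-2\sqrt{mn}\big)\ge a\sqrt{\ell m/J}\ge\sqrt{C_1}\,am^2. \tag{8}$$

**Final phase.** Suppose that only $x(v^*)$ has been pulled so far in this phase. Then $\|G-G_0\|\le3q^2$ and $\|S-S_0\|\le3q^2$. For large $C_1$, also $\|G\|\le2\ell$ and $\|S\|\le\ell$. Expanding $(I+G/\lambda)^{-1}$ gives, for every $x=x(v)$,
$$\lambda\,x^\top(\lambda I+G)^{-1}S=x^\top S_0+O(am^2),$$
$$\lambda\|x\|^2_{(\lambda I+G)^{-1}}=3a^2-\frac{a^2\ell}{J\lambda}+O\Big(\frac{a^2m^2}\lambda\Big).$$
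The implied constants do not depend on $C_1$. The second quantity is at least $a^2$, and its main terms do not depend on $v$. Since $\beta_t\le3\sqrt\lambda$, the bonuses of any two arms differ by $O(am^2/\lambda)$.

By (8), $x(v^*)$ has the strictly largest index if $C_1$ is large. By induction it is pulled throughout the phase, and it is an optimal arm.

Probing always costs at most $2\Delta m\ell\le Cd^{5/2}$. Outside the event, the final phase costs at most $q\sqrt T$. This proves (i).

### E.3 Proof of (ii)

**One task.** Fix a strategy and its seed. Let the *record* of a task consist of its rewards together with $b$. By character expansion,
$$\frac{d\rho_u}{d\rho_0}=1+\sum_{I\in\mathcal I}\chi_I(b)\prod_{i\in I}\sigma_{i,u_i}.$$
Here $\chi_I(b)\in\{\pm1\}$, and $\mathcal I$ consists of the nonempty sets of rows of $E''$ that sum to zero. By (b), each has more than $m/32$ elements.

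Under $\rho_0$, the posterior of $\sigma$ given the record is a product measure. Its means $\theta_{ij}$ are determined by the end of phase $i$, because later reward distributions do not involve $\sigma_{ij}$. The likelihood ratio of the record is therefore
$$1+\sum_{I\in\mathcal I}\chi_I(b)\prod_{i\in I}\theta_{i,u_i}.$$

Phase $i$ has at most $k\ell$ pulls, each with mean $\pm\Delta$. Comparison with pure noise shows that, given the past, it carries mutual information at most $k\ell\Delta^2/2$ about $\sigma$. Applying Pinsker's inequality to each coordinate of the posterior gives
$$\mathbb E_0\Big[\sum_j\theta_{ij}^2\,\Big|\,\text{earlier phases}\Big]\le56^2k.$$
Hence $J^{-1}\sum_j|\theta_{ij}|$ has conditional mean at most $56/\sqrt{C_0}$, which we make at most $2^{-64}$.

Average over a uniform $u$ and condition on the phases in turn. The total variation between the laws of the record under $\rho_0$ and $\rho_u$ is, on average, at most
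$$|\mathcal I|\,2^{-64m/32}\le2^{-m}.$$

**All tasks.** Consider the $N$ training records followed by the test record. Total variation between two such processes is at most the sum of the conditional total variations, with histories drawn under $\rho_0$. These histories do not depend on $u$. So the average total variation is at most $(N+1)2^{-m}$, which is at most $1/8$ when $N\le2^{m-4}$.

**Regret.** Under $\rho_0$, flipping one bit of the test vector $b$ affects only the final phase, where it changes each mean reward by $1/\sqrt T$. The KL divergence is at most $1/2$, so the total variation is at most $1/2$. In each final round, each bit of the chosen arm is therefore wrong with probability at least $1/4$.

The expected regret of the final phase under $\rho_0$ is thus at least $T'q/(4\sqrt T)$. This regret is determined by the records and the seed, and lies in $[0,T'q/\sqrt T]$. Hence for some $u$, its expectation under $\rho_u$ is at least
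$$\frac{T'q}{8\sqrt T}\ge\frac{m\sqrt T}{64}\ge c\,\frac dk\sqrt T.\qquad∎$$
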